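\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ReTr}{\operatorname{Re}\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of the Necessary and Sufficient Null Space Condition
for Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization is the standard convex method for recovering a
low-rank matrix from linear measurements. Yi and Xu determined exactly when it
recovers a given matrix, by a condition on the null space of the measurement
operator (the weak null space condition). Their proof and later uniqueness
criteria depend on the subdifferential of the nuclear norm. We give a short,
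self-contained proof that needs only the singular value decomposition and basic
facts about positive semidefinite matrices. It uses no subgradients, duality,
block matrix norm inequalities or Schur complements, and it also covers complex
and non-square matrices. The proof rests on one identity for the difference
between the nuclear norm and the trace, and on one explicit factorization.
\end{abstract}

\section{INTRODUCTION}

In collaborative filtering, system identification and many other applications, a
low-rank matrix $X$ must be recovered from linear measurements
$b=\mathcal{A}(X)$ \cite{CR,Fazel,RFP}. Minimizing the rank subject to the
measurements is NP-hard in general. The usual substitute is nuclear norm
minimization (NNM):
\begin{align}\label{eq:NNM}
&{\rm minimize\ }\|Y\|_*\nonumber\\
&{\rm subject\ to\ }\mathcal{A}(Y)=b.
\end{align}
Recovery succeeds when $X$ is the unique solution of \eqref{eq:NNM}.

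The restricted isometry property is enough for success \cite{RFP}, but exact
criteria are expressed through the null space of $\mathcal{A}$. The strong null
space conditions of \cite{RXH,OH} describe when all matrices of rank at most $r$
are recovered. For one given matrix, Oymak and Hassibi \cite{OH} proposed a weak
null space condition in the form of a strict inequality. Yi and Xu \cite{YX}
showed that recovery can still succeed when this inequality becomes an equality,
and they found the exact condition. Criteria of other forms were later given by
Hoheisel and Paquette \cite{HP}, by He, Kan and Song \cite{HKS}, and by Fadili,
Nghia and Phan \cite{FNP}. The proofs in \cite{YX,HP,HKS,FNP} all use
subdifferential calculus.

In this paper, we prove the theorem of Yi and Xu by elementary matrix algebra.
In suitable coordinates, the change of the nuclear norm along a direction is a
linear term plus the gap between the nuclear norm and the trace. This gap is
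half the least squared distance between two factors of the matrix. It is
therefore nonnegative, and it vanishes exactly on positive semidefinite
matrices. An explicit pair of factors shows that it is of second order. These
three facts take the place of the convex analysis and of all three lemmas in
\cite{YX}.

Section \ref{sec:prelim} sets up the problem and the coordinates. Section
\ref{sec:main} states and proves the null space condition, first for square and
then for non-square matrices. Section \ref{sec:compare} compares the proof with
earlier ones. The only lemma is proved in the Appendix.

\textbf{Notations}: $\F$ is $\mathbb{R}$ or $\mathbb{C}$, and $Y^*$ is the
conjugate transpose of $Y$. Over $\mathbb{R}$, ``Hermitian'' means symmetric and
``unitary'' means orthogonal. We write $\sigma_i(Y)$ for the singular values in
decreasing order, $\|Y\|_*$ for their sum, and $\|Y\|_F$ for the Frobenius norm.
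$Y\succeq0$ means that $Y$ is Hermitian and positive semidefinite. If $U$ has
orthonormal columns, $\overline{U}$ is any matrix making $[U\ \overline{U}]$
unitary. Blocks are allowed to be empty. Results of \cite{YX,HP,HKS,FNP} are
numbered as in the arXiv versions.

\section{PRELIMINARIES}\label{sec:prelim}

Let $X\in\F^{m\times n}$ have rank $r$, where $m\le n$ (otherwise transpose).
Let $\mathcal{A}$ be a linear map on $\F^{m\times n}$ with null space
$\mathcal{N}(\mathcal{A})$, and let $b=\mathcal{A}(X)$. Take a compact singular
value decomposition (SVD) $X=U_X\Lambda_XV_X^*$, so that $\Lambda_X$ is
$r\times r$, diagonal and positive definite. For $Q\in\F^{m\times n}$, put
\begin{equation}\label{eq:h}
h(Q)=\ReTr(U_X^*QV_X)+\|\overline{U_X}^*Q\overline{V_X}\|_*.
\end{equation}

The condition of \cite{OH} asks that $h(Q)>0$ for all nonzero
$Q\in\mathcal{N}(\mathcal{A})$. The following real example from \cite{YX} shows
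that this is not necessary. Let $\mathcal{N}(\mathcal{A})$ be spanned by $Q$,
where
\[
X=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\qquad
Q=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Then $h(Q)=0$. However, $\|X+tQ\|_*$ equals $\sqrt{1+4t^2}$ for $t\ge0$ and
$1-2t$ for $t<0$, so $X$ is recovered.

To describe the case $h(Q)=0$, Yi and Xu change coordinates twice. First set
\[
Q'=[U_X\ \overline{U_X}]^*\,Q\,[V_X\ \overline{V_X}]
=\begin{bmatrix}A'&B'\\C'&D'\end{bmatrix},\qquad A'\in\F^{r\times r}.
\]
Then take a compact SVD $D'=U_{D'}\Lambda_{D'}V_{D'}^*$, let $k$ be the rank of
$D'$, and set
\[
Q''=\diag\bigl(I_r,[U_{D'}\ \overline{U_{D'}}]\bigr)^*\,Q'\,
\diag\bigl(I_r,[V_{D'}\ \overline{V_{D'}}]\bigr)
=\begin{bmatrix}A''&B''\\C''&D''\end{bmatrix}.
\]
The same unitary transformations take $X$ to $X''=\diag(\Lambda_X,\bm0)$. By
construction,
\begin{equation}\label{eq:normal}
D''=\diag(\Lambda_{D'},\bm0),\qquad
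h(Q)=\ReTr A''+\Tr\Lambda_{D'},\qquad
\|X+tQ\|_*=\|X''+tQ''\|_*.
\end{equation}
Everything below holds for any choice of the SVDs and of the completions.

\section{NECESSARY AND SUFFICIENT NULL SPACE CONDITION}\label{sec:main}

We begin with square matrices. For $\F=\mathbb{R}$, the following is the main
theorem of Yi and Xu \cite[Theorem 3.1]{YX}.

\begin{thm}\label{thm:main}
Let $m=n$. The matrix $X$ is the unique solution of \eqref{eq:NNM} if and only
if, for each nonzero $Q\in\mathcal{N}(\mathcal{A})$, either (1) or (2) is true:
\begin{enumerate}
\item[(1)] $h(Q)=0$, and at least one of the following holds:
  \begin{enumerate}
  \item[a)] the row space of $B''$ is not contained in that of $D''$;
  \item[b)] the column space of $C''$ is not contained in that of $D''$;
  \item[c)] $Q''$ is not Hermitian.
  \end{enumerate}
\item[(2)] $h(Q)>0$.
\end{enumerate}
\end{thm}

For a square matrix $Y$, define the gap
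\[
g(Y)=\|Y\|_*-\ReTr Y.
\]

\begin{lem}\label{lem:gap}
For every $Y\in\F^{n\times n}$,
\[
g(Y)=\min_{Y=LR^*}\tfrac12\|L-R\|_F^2,
\]
where $L$ and $R$ have $n$ rows and any common number of columns. In particular
$g(Y)\ge0$, with equality if and only if $Y=LL^*$ for some $L$, that is,
$Y\succeq0$.
\end{lem}

This lemma is the known formula
$\|Y\|_*=\min_{Y=LR^*}\frac12(\|L\|_F^2+\|R\|_F^2)$ of \cite{SRJ,RFP} with the
trace subtracted from both sides. The Appendix proves it by expanding two
squares.

\medskip
\emph{Proof for Theorem \ref{thm:main}:}
If $X=\bm0$, then $X$ is the unique solution and $h(Q)=\|Q\|_*$, so we may assume
$r\ge1$. Fix $Q$, write $A,B,C,D$ for the blocks of $Q''$, and for $t>0$ let
\[
Y_t=X''+tQ''=\begin{bmatrix}\Lambda_X+tA&tB\\tC&tD\end{bmatrix}.
\]
By \eqref{eq:normal}, $\|Y_t\|_*=\|X+tQ\|_*$ and $\ReTr Y_t=\|X\|_*+t\,h(Q)$.
Hence
\begin{equation}\label{eq:key}
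\|X+tQ\|_*-\|X\|_*=t\,h(Q)+g(Y_t).
\end{equation}

\noindent\textbf{Step 1: $g(Y_t)=O(t^2)$.}
Let $S=(\Lambda_X/2)^{1/2}$ and $T=(tD)^{1/2}$. Both are real diagonal matrices,
and $S$ is invertible. Block multiplication gives $Y_t=LR^*$ for
\begin{equation}\label{eq:factors}
L=\begin{bmatrix}S+tAS^{-1}&S&\bm0\\ tCS^{-1}&\bm0&T\end{bmatrix},\qquad
R=\begin{bmatrix}S&S&\bm0\\ \bm0&tB^*S^{-1}&T\end{bmatrix}.
\end{equation}
Apart from zero blocks, $L-R$ consists of $tAS^{-1}$, $tCS^{-1}$ and
$-tB^*S^{-1}$. Lemma \ref{lem:gap} therefore gives
\begin{equation}\label{eq:bound}
0\le g(Y_t)\le t^2\,\|Q\|_F^2/\sigma_r(X).
\end{equation}

\noindent\textbf{Step 2: $Y_t\succeq0$ for some $t>0$ if and only if a), b) and
c) all fail.}
Since $D=\diag(\Lambda_{D'},\bm0)$, the failure of all three says that $Q''$ is
Hermitian and that its last $n-r-k$ rows and columns are zero.

Suppose $Y_t\succeq0$. Then $Q''=(Y_t-X'')/t$ is Hermitian. The last $n-r-k$
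diagonal entries of $Y_t$ are zero, so the corresponding rows and columns of
$Y_t$, and hence of $Q''$, are zero.

Conversely, suppose $Q''$ has this form. Delete the last $n-r-k$ rows and columns
of $Y_t$, which are zero, and divide the last $k$ remaining rows and columns by
$\sqrt t$. With $B_1$ denoting the first $k$ columns of $B$, the result is the
Hermitian matrix
\[
\begin{bmatrix}\Lambda_X+tA&\sqrt t\,B_1\\ \sqrt t\,B_1^*&\Lambda_{D'}\end{bmatrix}.
\]
As $t\to0$, it tends to the positive definite matrix
$\diag(\Lambda_X,\Lambda_{D'})$. The rescaling is a congruence, so
$Y_t\succeq0$ for small $t>0$.

\smallskip
\noindent\textbf{Step 3: conclusion.}
The matrix $X$ is the unique solution if and only if, for each nonzero
$Q\in\mathcal{N}(\mathcal{A})$, the quantity \eqref{eq:key} is positive for all
$t>0$. By \eqref{eq:bound}, this positivity holds if $h(Q)>0$, and it fails for
small $t$ if $h(Q)<0$. If $h(Q)=0$, then by Lemma \ref{lem:gap} it holds exactly
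when no $Y_t$ is positive semidefinite. By Step 2, this means that a), b) or c)
holds. \hfill$\square$

\medskip
The non-square case needs no further idea.

\begin{thm}\label{thm:rect}
Theorem \ref{thm:main} holds for all $m\le n$, with c) replaced by
\begin{enumerate}
\item[c$'$)] $Q''$ is not of the form $[H\ \bm0]$ with $H\in\F^{m\times m}$
Hermitian.
\end{enumerate}
\end{thm}

\emph{Proof for Theorem \ref{thm:rect}:}
Append $n-m$ zero rows to $X''$ and to $Q''$. This changes no nuclear or
Frobenius norm, and it preserves \eqref{eq:normal} and conditions a) and b). The
enlarged $Q''$ fails to be Hermitian exactly when c$'$) holds. The preceding
proof now applies word for word. \hfill$\square$

\medskip
The complex non-square case is stated without proof in
\cite[Theorem 3.5]{YX}, with $Q'$ and $Q''$ written so that their last $n-m$
columns are zero. For directions of that form, its conditions agree with those
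of Theorem \ref{thm:rect}. Not every direction can be put in that form, as
$X=[1\ 0]$ and $Q=[0\ 1]$ show. Theorem \ref{thm:rect} covers the remaining
directions as well.

\section{Comparisons with earlier proofs}\label{sec:compare}

The closest work is \cite{YX}. The statement, the coordinates, and the idea of
reducing the case $h(Q)=0$ to the question whether $Y_t\succeq0$ all come from
there. The two proofs differ in what they need.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.27\textwidth}|p{0.37\textwidth}|p{0.25\textwidth}}
Part of the proof & Yi and Xu \cite{YX} & This paper\\ \hline
$h(Q)>0$ & subdifferential formula \cite{Watson} and norm duality & $g\ge0$\\
$h(Q)<0$ & subdifferential formula and \cite[Theorem 23.4]{Rock}
 & the factors \eqref{eq:factors}\\
$h(Q)=0$, reduction to $Y_t\succeq0$ & three lemmas on equality in nuclear norm
 inequalities & $g=0$ means $L=R$\\
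Deciding whether $Y_t\succeq0$ & Schur complement with a pseudoinverse
 & diagonal rescaling
\end{tabular}
\end{center}

Hoheisel and Paquette \cite[Theorem 3.4 and Corollary 3.6]{HP} describe the line
segments in a nuclear norm sphere by simultaneous polar decompositions. They use
the subdifferential formula, a chain rule, and the equality case of von Neumann's
trace inequality. Fadili, Nghia and Phan \cite[Corollary 4.8]{FNP} combine a dual
certificate with a radial cone, as do He, Kan and Song \cite[Theorem 3.2]{HKS}.
The cone is computed in \cite[Lemma 3.5]{FNP} from the subdifferential of the
conjugate of the nuclear norm, by Schur complements and a separation argument.
These criteria start from a minimizer or a dual certificate. To reach Theorem
\ref{thm:main} from them, one must still relate optimality to the sign of $h$.
Here Lemma \ref{lem:gap} treats optimality and uniqueness together, and even the
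convexity of the nuclear norm is never invoked.

Two auxiliary devices above are standard. The converse part of Step 2 is a
special case of Finsler's lemma \cite{Finsler}, and padding with zeros is also
used in \cite{HP}. What appears to be new is the use of Lemma \ref{lem:gap} for
all three signs of $h(Q)$, together with the factors \eqref{eq:factors}. The
idea behind these factors is to split $\Lambda_X$ into two halves. One half
absorbs the column blocks $A$ and $C$, and the other absorbs the row block $B$,
so no cross term arises.

Finally, \eqref{eq:key} and \eqref{eq:bound} do not require $Q$ to lie in the
null space. For $X\ne\bm0$ and every $Q$ they give
\[
0\le\|X+Q\|_*-\|X\|_*-h(Q)\le\|Q\|_F^2/\sigma_r(X).
\]
Thus the formula for the directional derivative of the nuclear norm, which is an
input to the proof in \cite{YX}, is a by-product here. Bach
\cite[Appendix]{Bach} bounded the same remainder quadratically, with a different
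constant, using perturbation theory for singular values.

\section*{Appendix}
\appendix

\section{Proof for Lemma \ref{lem:gap}}

Let $Y=U\Sigma V^*$ be a full SVD, with $U$ and $V$ unitary. If $Y=LR^*$, then
$(U^*L)(V^*R)^*=\Sigma$, and so
\begin{align*}
\|L-R\|_F^2&=\|L\|_F^2+\|R\|_F^2-2\ReTr Y,\\
\|U^*L-V^*R\|_F^2&=\|L\|_F^2+\|R\|_F^2-2\|Y\|_*.
\end{align*}
Subtracting gives $\|L-R\|_F^2=2g(Y)+\|U^*L-V^*R\|_F^2$. The last term is
nonnegative, and it is zero for $L=U\Sigma^{1/2}$ and $R=V\Sigma^{1/2}$.
\hfill$\square$

\end{document}
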